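# A Sharp Measurement Threshold for Local Recovery of Flat Sparse and Low-Rank Matrices via Nonseparable Regularization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen proposed a nonconvex, nonseparable log-determinant cost in order to overcome the limits of convex methods for simultaneously sparse and low-rank matrices. For an $n\times m$ matrix with $m\le n$, $s$ nonzero entries and rank $r$, his guarantee assumes $p>\max\{s,mr\}$ measurements. This paper asks how far $p$ can be reduced under Gaussian measurements if any local minimizer is accepted. Call a matrix flat if its nonzero entries have equal modulus and its nonzero singular values are equal. For flat square matrices and $p=o(\min\{s,nr\})$, every stationary point has relative error at least $1-o(1)$, for all tuning parameters simultaneously. The noiseless threshold for local recovery is then determined for flat matrices of fixed rank and bounded aspect ratio, with $o(\min\{s,m\}/\log n)$ nonzero entries in each row and column. It is the solution $p$ of an equation involving the Gaussian width for sparsity $s-p$ and rank $r-p/m$. For square matrices it is asymptotic to $s$ when $s\ll n$, and to $\frac45nr$ when $s\gg n$. The positive result concerns the existence of accurate local minimizers, not their computation.**

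## I. Introduction

A matrix of rank $r$ supported on a $k\times k$ block has fewer than $2kr$ degrees of freedom, which can be far fewer than its sparsity or its rank alone would suggest. It is natural to seek a regularizer that turns this into a saving in measurements.

Let $X\in\mathbb R^{n\times m}$, $m\le n$, have $s$ nonzero entries and rank $r$, and let $y=Ax\in\mathbb R^p$ with $x=\mathrm{vec}[X]$. The usual convex program is
$$\min_Z\ \alpha\|Z\|_1+(1-\alpha)\|Z\|_*\quad\text{s.t.}\quad Az=y.\tag{1}$$
Call $X$ *flat* if its nonzero entries have equal modulus and its nonzero singular values are equal. For flat $X$ and Gaussian $A$, program (1) needs order $\min\{s,nr\}$ measurements [2]. In response, Chen [1] introduced the cost
$$\mathcal L(\Gamma,\Psi)=y^T(\lambda I+A\Phi A^T)^{-1}y+\alpha\log|\lambda I+A\Gamma A^T|+\beta\log|\lambda I+A\bar\Psi A^T|.\tag{2}$$
Here $\lambda,\alpha,\beta>0$, $\Gamma\succeq0$ is diagonal, $\bar\Psi=I_m\otimes\Psi$ with $\Psi\succeq0$, and $\Phi^{-1}=\Gamma^{-1}+\bar\Psi^{-1}$. The reconstruction is $\Phi A^T(\lambda I+A\Phi A^T)^{-1}y$.

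The recovery theorem in [1] assumes both $p>s$ and $p>mr$, so it leaves open whether (2) gains from the joint structure. Studying global minimizers would not settle this, because a nonconvex cost is minimized by local methods and may have a useful local minimum. This paper therefore treats all stationary points and all tunings. It has two main results, both for Gaussian $A$.

First, Theorem 1 bounds the error of every stationary point from below. For flat square matrices, the squared relative error is at least $1-O((p/\min\{s,nr\})^{1/4})$. For example, a rank-one sign matrix on a $\sqrt n\times\sqrt n$ block belongs to a model with about $2\sqrt n$ degrees of freedom. Yet when $p=o(n)$, no stationary point is asymptotically more accurate than the zero matrix.

Second, Theorem 2 finds the exact threshold for local recovery, for flat matrices under Assumption 1 below. Define
$$K_t=\left\{Z:\ \|Z\|_1\le\sqrt{s-t},\ \ \|Z\|_*\le\sqrt{r-t/m}\right\},\qquad 0\le t\le\min\{s,mr\}.\tag{3}$$
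With $\omega$ denoting Gaussian width, the threshold is the solution of
$$p_*=\omega(K_{p_*})^2.\tag{4}$$
The solution exists and is unique, since $\omega(K_t)$ is continuous, nonincreasing and zero at the right endpoint. The corresponding barrier for (1) is $\omega(K_0)^2$. Thus nonseparability replaces $s$ by $s-p$ and $r$ by $r-p/m$. For $n=m$ and $s\gg n$, this gives $p_*\sim\frac45nr$. Local recovery is then possible with both hypotheses of [1] violated, and the constant $\frac45$ cannot be lowered.

Section II reviews earlier work and derives optimality conditions. Section III proves the error bound, Section IV proves the threshold, and Section V concludes.

A matrix and its vectorization are denoted by the same letter in upper and lower case. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|$ is the Euclidean or spectral norm. The matrix $A=[A_1,\dots,A_m]$ has independent $\mathcal N(0,1)$ entries, blocks $A_j\in\mathbb R^{p\times n}$ and columns $a_i$. The matrix $X$ is deterministic, with $\|X\|_F=1$. For a compact set $K$, put $h_K(Y)=\max_{Z\in K}\langle Y,Z\rangle$ and $\omega(K)=\mathbb Eh_K(G)$, where $G$ is a standard Gaussian $n\times m$ matrix. "With high probability" (w.h.p.) means with probability tending to one.

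## II. Background

### A. Related Work

Oymak et al. [2] proved lower bounds for combinations of norms, and these were developed further in [3], [4]. Those bounds concern convex penalties that do not depend on $A$. They do not apply to (2), whose penalties are nonconvex and depend on $A$.

Kümmerle and Maly [5] proved local convergence of a reweighted least squares method for row-sparse low-rank matrices from nearly optimally many measurements. They noted that no such guarantee was available for [1]. Theorem 1 rules out a guarantee near the number of degrees of freedom for any method that returns a stationary point of (2).

The two penalties in (2) come from sparse Bayesian learning (SBL) [6] and its low-rank analogue [7]. A recent large-system analysis of SBL for vectors is [8]. I know of no earlier measurement threshold for the local minimizers of (2).

Several ideas below are borrowed. The view of SBL as reweighted $\ell_1$ minimization is from [9]. At zero noise its weights are a form of Lewis weights [10], and the comparison step in Lemma 4 adapts their stability property [11]. The first step in the proof of Theorem 1 adapts [2, Theorem 3.1]. Lemma 5 uses hypercontractivity as in the theory of superconcentration [12]; see [13] for related one-sided estimates.

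### B. Stationary Points of the Cost

Put $(\alpha_1,\alpha_2)=(\alpha,\beta)$, $\lambda_l=\alpha_l\lambda$, $C_1=\alpha\Gamma$ and $C_2=\beta\bar\Psi$. From now on, $\gamma$ and $\Psi$ parametrize these rescaled matrices, which range over the cones
$$\mathcal C_1=\{\mathrm{diag}(\gamma):\gamma\ge0\},\qquad \mathcal C_2=\{I_m\otimes\Psi:\Psi\succeq0\}.$$
Let $q(z,C)=\sup_\xi\{2\xi^Tz-\xi^TC\xi\}$. This function is jointly convex and lower semicontinuous. It equals $z^TC^\dagger z$ on the range of $C$ and $+\infty$ elsewhere. Define
$$\mathcal J(z,C_1,C_2)=\frac{\|y-Az\|^2}{\lambda}+\sum_{l=1}^2\alpha_l\left(q(z,C_l)+\log|\lambda_lI+AC_lA^T|\right).\tag{5}$$
As in [1], $\mathcal L=\min_z\mathcal J$ up to a constant, and the unique minimizing $z$ is the reconstruction. For singular covariances this is taken as the definition. It is the limit of (2) along $C_l+\eta I$ as $\eta\downarrow0$.

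*Definition 1:* A triple $(z,C_1,C_2)$ is *stationary* if it minimizes the convex function obtained from $\mathcal J$ by linearizing both log-determinants at $(C_1,C_2)$. Its component $z$ is a *stationary reconstruction*.

Every local minimizer of $\mathcal L$, together with its reconstruction, is a local minimizer of $\mathcal J$. It is therefore stationary, as one sees by moving along a segment toward any other triple.

For a $p\times p$ matrix $M\succeq0$, define
$$w_i(M)=(a_i^TMa_i)^{1/2},\qquad W(M)=\sum_jA_j^TMA_j,$$
$$N_1(z;M)=\sum_iw_i|z_i|,\qquad N_2(z;M)=\|W^{1/2}Z\|_*.$$
The seminorm $N_l$ is the support function of
$$\mathcal B_l(M)=\{\xi:\ \xi^TC\xi\le\mathrm{Tr}[MACA^T]\text{ for all }C\in\mathcal C_l\}.$$
Explicitly, $\mathcal B_1=\{\xi:|\xi_i|\le w_i\}$ and $\mathcal B_2=\{\xi:\Xi\Xi^T\preceq W\}$. The standard variational formulas for the absolute value and the nuclear norm give
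$$2N_l(z;M)=\inf_{C\in\mathcal C_l}\left\{q(z,C)+\mathrm{Tr}[MACA^T]\right\}.\tag{6}$$

*Lemma 1:* If $C$ attains the infimum in (6), then $q(z,C)=\mathrm{Tr}[MACA^T]=N_l(z;M)$ and
$$z_i^2=\gamma_i^2w_i^2\ \text{ for all }i\quad(l=1),\qquad ZZ^T=\Psi W\Psi\quad(l=2).\tag{7}$$
At a stationary triple, $C_l$ attains (6) for $M_l=(\lambda_lI+AC_lA^T)^{-1}$. Moreover, $u=(y-Az)/\lambda$ satisfies
$$A^Tu=\alpha\xi_1+\beta\xi_2,\qquad \xi_l\in\mathcal B_l(M_l),\qquad \xi_l^Tz=N_l(z;M_l).\tag{8}$$

*Proof:* Rescaling $C$ shows that the two terms in (6) are equal. Choose $\xi\in\mathcal B_l$ with $\xi^Tz=N_l$. Then
$$\|C^{1/2}\xi-(C^\dagger)^{1/2}z\|^2=\xi^TC\xi-N_l\le0.$$
Hence $z=C\xi$ and $\xi^TC\xi=\mathrm{Tr}[MACA^T]$. The second equality means $\gamma_i(w_i^2-\xi_i^2)=0$ for $l=1$, and $\Psi(W-\Xi\Xi^T)=0$ for $l=2$. This gives (7).

At a stationary triple, minimize the linearized function over the covariances. By (6), $z$ minimizes $\|y-Az\|^2/\lambda+2\sum_l\alpha_lN_l(z;M_l)$, whose optimality condition is (8). ■

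### C. Gaussian Tools

Gaussian concentration, chi-squared tail bounds and the following facts are used.

- **(F1)** The singular values of a standard Gaussian $a\times b$ matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$. Also, $\mathbb E\|G\|\le\sqrt n+\sqrt m$ [14].
- **(F2)** If $B$ is a standard Gaussian $p\times b$ matrix, $b\ge p$, and $v$ is a fixed unit vector, then $1/(v^T(BB^T)^{-1}v)\sim\chi^2_{b-p+1}$. The projection $B^T(BB^T)^{-1}B$ is uniformly distributed [15].
- **(F3)** If $\mathcal D$ is a closed subset of the unit sphere and $\omega(\mathcal D)\le\sqrt{p-1}-t$ with $t>0$, then $\ker A$ misses $\mathcal D$ with probability at least $1-e^{-t^2/2}$ [16], [17].
- **(F4)** Let $0<\varrho<1$ and $T_\varrho f(G)=\mathbb E_{G'}f(\varrho G+\sqrt{1-\varrho^2}G')$, where $G'$ is an independent copy of $G$. Then $\|T_\varrho f\|_{L^2}\le\|f\|_{L^{1+\varrho^2}}$ [18].

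The argument for the next lemma is Schechtman's [19].

*Lemma 2:* Let $f$ be $L$-Lipschitz and $P\ge p$. With probability at least $1-e^{-P}$, every unit vector $v$ satisfies $|f(A^Tv)-\mathbb Ef(G)|\le cL\sqrt P$, where $c$ is absolute.

*Proof:* For unit $v,v'$, the vectors $A^T(v+v')$ and $A^T(v-v')$ are independent. Given the first, $f(A^Tv)-f(A^Tv')$ is an odd $L$-Lipschitz function of the second. This increment is therefore subgaussian with parameter $L\|v-v'\|$. Apply Dudley's tail bound [14] on the sphere, together with concentration at one point. ■

## III. An Error Bound for All Stationary Points

This section makes no assumption on the structure of $X$. Put
$$d=\min\{\|X\|_\infty^{-2},\ m\|X\|^{-2}\}.$$
For flat $X$, $d=\min\{s,mr\}$.

*Theorem 1:* There is an absolute constant $c_0$ such that, for every $P\ge p$, the following holds with probability at least $1-5e^{-P/2}$. For all $\lambda,\alpha,\beta>0$ and all $y$ with $\|y-Ax\|\le\|Ax\|$, every stationary reconstruction satisfies
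$$\|Z-X\|_F^2\ge\frac mn-c_0\left(\frac Pd\right)^{1/4}.\tag{9}$$

*Proof:* Put $\eta=(P/d)^{1/4}$. By taking $c_0\ge2$, we may assume $P\le d/16\le nm/16$. Outside an event of probability $3e^{-P/2}$, the condition number of $A$ is at most $3$ and $\|Ax\|\le2\sqrt P$. In particular, $\|y\|\le4\sqrt P$.

The first step shows that one of the two seminorms of $z$ is small. Taking $C=I$ in the definition of $\mathcal B_l$ gives $\|\xi_l\|^2\le\|A\|^2\mathrm{Tr}[M_l]$. By (8),
$$\sum_l\alpha_lN_l(z;M_l)=u^Ty-\lambda\|u\|^2\le3\|y\|\sum_l\alpha_l\sqrt{\mathrm{Tr}[M_l]}.$$
Hence, for at least one $l$, the trace-one matrix $M=M_l/\mathrm{Tr}[M_l]$ satisfies
$$N_l(z;M)\le12\sqrt P.\tag{10}$$

The second step converts (10) into an error bound. If $l=1$, let $Q=\mathrm{diag}(w_i(M)^2)$ and $\tau=\eta$. If $l=2$, let $Q=I_m\otimes W(M)$ and $\tau=\eta\sqrt m$. Define
$$x'=Q(\tau^2I+Q)^{-1}x,\qquad t_l(M)=x^Tx'=1-\tau^2x^T(\tau^2I+Q)^{-1}x.$$
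Since $a/(\tau^2+a^2)\le1/(2\tau)$, Hölder's inequality gives
$$2z^Tx'\le N_l(z;M)/(\eta\sqrt d)\le12\eta.$$
Also $\|x'\|^2\le t_l(M)$. Therefore
$$\|z-x\|^2\ge2(x-z)^Tx'-\|x'\|^2\ge t_l(M)-12\eta.\tag{11}$$

It remains to bound $t_l$ from below uniformly in $M$. The function $t_l$ is concave, so it suffices to consider $M=vv^T$ with $\|v\|=1$. Then $t_l(M)=f_l(A^Tv)$, where
$$f_1(G)=\sum_i\frac{x_i^2g_i^2}{\eta^2+g_i^2},\qquad f_2(G)=1-\tau^2\mathrm{Tr}[X^TRX],\qquad R=(\tau^2I+GG^T)^{-1}.$$
The gradient of $f_1$ has norm at most $\|X\|_\infty/\eta$. The gradient of $f_2$ is $2\tau^2RXX^TRG$, with Frobenius norm at most $\|X\|/\tau$. Both functions are thus $1/(\eta\sqrt d)$-Lipschitz. By Lemma 2, outside an event of probability $2e^{-P}$,
$$t_l(M)\ge\mathbb Ef_l(G)-c\eta\quad\text{for both }l\text{ and all trace-one }M\succeq0.\tag{12}$$

Bounding the Gaussian density by its maximum gives $\mathbb Ef_1\ge1-2\eta$. By rotational invariance,
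$$n\,\mathbb Ef_2=m-\tau^2\,\mathbb E\,\mathrm{Tr}[(\tau^2I+G^TG)^{-1}].$$
Delete $j=\lceil\eta m\rceil+1$ columns of $G$. Interlacing and (F2) bound the subtracted term by $j+\tau^2m/(j-1)\le2\eta m+2$; this bound is trivial if $j\ge m$. Since $\eta\ge1/n$, we obtain $\mathbb Ef_2\ge m/n-4\eta$. Now (11) and (12) give (9). ■

The event in Theorem 1 does not depend on $\lambda$, $\alpha$ or $\beta$. The bound therefore applies even if the parameters and the stationary point are selected with knowledge of $X$.

## IV. The Threshold for Local Recovery

In this section $y=Ax$, and limits are taken along a sequence of problems satisfying the following assumption.

*Assumption 1:* The rank $r$ is fixed, $m\to\infty$ and $m\le n=O(m)$. The matrix $X$ is flat. Each row and column has at most $k$ nonzero entries, where $k\log n=o(\min\{s,m\})$.

An example, for any $r$, is a block diagonal arrangement of $r$ rank-one sign matrices of size $k\times k$, padded with zeros and normalized, with $\log n\ll k\ll n/\log n$.

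Let $S$ be the support of $X$, and write $X=UV^T/\sqrt r$, where $U$ and $V$ have $r$ orthonormal columns. Put
$$P_U=UU^T,\qquad P_V=VV^T,\qquad \Delta_\perp=(I-P_U)\Delta(I-P_V).$$
The diagonal entries of $P_U$ and $P_V$ are at most $rk/s$. Also, $s\le km=o(m^2)$.

### A. The Value of $p_*$

*Proposition 1:* Let
$$\kappa=\frac{(\sqrt n+\sqrt m)^2}{m+(\sqrt n+\sqrt m)^2},$$
so that $\kappa=4/5$ when $n=m$. Under Assumption 1, eventually
$$\tfrac13\min\{s,m\}\le p_*\le\min\{s,\kappa mr\}.$$
Moreover, $p_*\sim s$ if $s/m\to0$, and $p_*\sim\kappa mr$ if $s/m\to\infty$.

*Proof:* By (F1),
$$\omega(K_t)\le\sqrt{r-t/m}\,(\sqrt n+\sqrt m),\tag{13}$$
which gives the upper bound. Next, let $b=\min\{s,m\}$. The set $K_{b/3}$ contains the Euclidean ball of radius $\sqrt{2/3}$ on $b$ entries of one column. Thus $\omega(K_{b/3})^2\ge2(b-1)/3\ge b/3$, which gives the lower bound.

Suppose $s/m\to0$. Fix $\eta\in(0,1)$ and $L>\eta^{-1/2}$. The matrix with entries $\mathrm{sign}(G_{ij})\mathbf 1\{|G_{ij}|>L\}$ has $\ell_1$ norm of order $nm$ w.h.p., and nuclear norm at most $m\sqrt n$. After rescaling to $\ell_1$ norm $\sqrt{\eta s}$, its nuclear norm is $o(1)$, so it lies in $K_{(1-\eta)s}$. Its inner product with $G$ is at least $L\sqrt{\eta s}$. Hence $p_*\ge(1-\eta)s$ eventually.

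Suppose $s/m\to\infty$. Let $j=\lceil nmr/(s-mr)\rceil=o(m)$, and let $u_i,v_i$ be the leading singular vectors of $G$. The matrix $j^{-1}\sqrt{r-t/m}\sum_{i\le j}u_iv_i^T$ has $\ell_1$ norm at most $\sqrt{nmr/j}$, so it lies in $K_t$. By the Marchenko–Pastur law [20], the $j$th singular value of $G$ is $(1-o(1))(\sqrt n+\sqrt m)$ w.h.p. Thus (13) is asymptotically an equality, uniformly in $t$, and (4) gives $p_*\sim\kappa mr$. ■

### B. The Penalties Near the True Matrix

For $\nu\ge0$, call $C\in\mathcal C_l$ *balanced for* $(z,\nu)$ if $M=(\nu I+ACA^T)^{-1}$ exists and (7) holds with this $M$. Put $D_1(z)=\mathrm{diag}(z_i^2)$ and $D_2(z)=I_m\otimes ZZ^T$. Since $\mathrm{Tr}[MACA^T]\le p$, equation (7) implies
$$C\succeq D_l(z)/p.\tag{14}$$
The zero-noise penalties are
$$\phi_l(z)=\inf\left\{q(z,C)+\log|ACA^T|:\ C\in\mathcal C_l,\ q(z,C)<\infty\right\}.$$

*Lemma 3:* Let $n/m\le p\le\min\{s,mr\}$. Almost surely, the following hold.

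1. If $z^j\to x$, $\nu_j\to0$ and $C^j$ is balanced for $(z^j,\nu_j)$, then a subsequence of $C^j$ converges to a matrix balanced for $(x,0)$.
2. For $z$ near $x$, $\phi_l(z)$ is attained at a matrix balanced for $(z,0)$. Its associated $M$ satisfies
$$\phi_l(z)-\phi_l(x)\ge2N_l(z;M)-2N_l(x;M).\tag{15}$$

*Proof:* Constants in this proof may depend on $A$ and the dimensions. Almost surely $AD_l(x)A^T\succ0$, $W(I)\succ0$ and every $a_i\ne0$. Thus $AD_l(z)A^T\succeq cI$ near $x$, and $\|ACA^T\|\ge c\|C\|$ on $\mathcal C_l$.

For part 1, let $b_j=\|\nu_jI+AC^jA^T\|$. Then $M^j\succeq I/b_j$, so (7) gives $\|C^j\|=O(\sqrt{b_j})$. Hence $b_j$ and $C^j$ are bounded. By (14), $M^j$ is bounded too, and (7) passes to a subsequential limit.

For part 2, write $Q=q(z,C)$. Then $C\succeq D_l(z)/Q$, so every eigenvalue of $ACA^T$ is at least $c/Q$. The objective is therefore at least $Q-p\log(Q/c)$. On a sublevel set this bounds $Q$, and then the log-determinant bounds $C$. So a minimizer exists.

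This minimizer also minimizes the linearized objective. By Lemma 1 it is balanced, and $\phi_l(z)=2N_l(z;M)-p-\log|M|$. The inequality $\log|\Sigma|\le\mathrm{Tr}[M\Sigma]-p-\log|M|$ and (6) give $\phi_l(x)\le2N_l(x;M)-p-\log|M|$. Subtraction yields (15). ■

The next lemma is the source of the quantities $s-p$ and $r-p/m$.

*Lemma 4:* Let Assumption 1 hold, and let $c\min\{s,m\}\le p\le\min\{s,(1-\varepsilon)mr\}$ for fixed $c,\varepsilon>0$. W.h.p., all matrices $M_l$ associated with covariances balanced for $(x,0)$ satisfy, uniformly in $i$,
$$\frac{p^2}{w_i(M_1)^2}=\begin{cases}s+o(s),&i\in S,\\ s-p+o(s),&i\notin S,\end{cases}\tag{16}$$
$$\left\|\frac{W(M_2)}{p^2}-\frac{P_U}{r}-\frac{I-P_U}{r-p/m}\right\|=o(1).\tag{17}$$

*Proof:* Let $B_1$ consist of the columns of $A$ indexed by $S$, and let $B_2=[A_1U,\dots,A_mU]$. Each is standard Gaussian. Put $\bar M_l=(B_lB_l^T)^{-1}$. Since $p\gg\log n$, (F2) and a union bound give
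$$w_i(\bar M_1)^2=(1+o(1))\frac ps\quad(i\in S),\qquad U^TW(\bar M_2)U=\frac pr(I+o(1)).\tag{18}$$
For the second statement, the quadratic form at a fixed unit vector is a sum of $m$ quadratic forms of the uniform projection, each equal to $(1+o(1))p/(mr)$. Polarization then suffices, because $r$ is fixed.

By (7), a balanced $\gamma$ has support $S$. Let $\gamma_+$ and $\gamma_-$ be its largest and smallest values there. Then $\bar M_1/\gamma_+\preceq M_1\preceq\bar M_1/\gamma_-$. At an index attaining $\gamma_+$,
$$1/s=\gamma_+^2w_i(M_1)^2\ge\gamma_+w_i(\bar M_1)^2.$$
So $\gamma_+\le(1+o(1))/p$. The reverse inequality at an index attaining $\gamma_-$ gives $\gamma_-\ge(1-o(1))/p$.

Likewise, a balanced $\Psi$ has the same range as $U$. Evaluating $\Psi W\Psi=P_U/r$ at its extreme eigenvectors in that range shows that its nonzero eigenvalues are $(1+o(1))/p$. Consequently,
$$(1-o(1))p\bar M_l\preceq M_l\preceq(1+o(1))p\bar M_l,\qquad l=1,2.\tag{19}$$

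For $i\notin S$, the column $a_i$ is independent of $B_1$, so $w_i(\bar M_1)^2$ is distributed as $\chi_p^2/\chi^2_{s-p+1}$. A union bound, together with (18) and (19), proves (16).

By (F1) and (F2), $\|\bar M_2\|=O(1/m)$ and $\mathrm{Tr}[\bar M_2]=(1+o(1))p/(mr-p)$. Complete $U$ to an orthogonal matrix $[U,U_\perp]$. Stack the blocks $A_jU$ vertically into $Y_0$, and the blocks $A_jU_\perp$ into $Y$. Then $Y$ is standard Gaussian and independent of $B_2$.

Let $Q=I_m\otimes p\bar M_2$. The blocks of $W(p\bar M_2)$ not covered by (18) are $Y^TQY$ and $Y^TQY_0$. Conditionally on $B_2$, Bernstein's inequality on a net of the sphere gives, w.h.p.,
$$\|Y^TQY-\mathrm{Tr}[Q]I\|=O(\sqrt n\|Q\|_F+n\|Q\|)=O(p^{3/2}).$$
Here $\mathrm{Tr}[Q]=(1+o(1))p^2/(r-p/m)$. Also,
$$\mathbb E_Y\|Y^TQY_0\|_F^2=(n-r)p^2\,\mathrm{Tr}[\bar M_2]=O(p^3).$$
Both errors are $o(p^2)$ w.h.p., so (18) and (19) give (17). ■

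### C. A Uniform Lower Bound on the Support Function

The multiplier $u$ in (8) depends on $A$, so the converse requires a bound in every direction. Applying Lemma 2 directly would lose a term of order $\sqrt p$, and with it the sharp constant. The loss is avoided by showing that a small ball contains almost all of the width of $K_t$.

*Lemma 5:* Let Assumption 1 hold, $0\le t\le p_*$ and $p\le\omega(K_t)^2$. W.h.p., $h_{K_t}(A^Tv)\ge(1-o(1))\omega(K_t)$ for all unit vectors $v$.

*Proof:* Write $K=K_t$ and $\omega=\omega(K)$, so that $\omega\ge\sqrt{p_*}\to\infty$. Let $Z(G)$ be the almost surely unique maximizer of $\langle G,\cdot\rangle$ on $K$. Row and column permutations preserve $K$, so the entries of $Z(G)$ are identically distributed. Hence
$$\mathbb E|Z_{ij}|\le\frac{\sqrt s}{nm},\qquad \mathbb EZ_{ij}^2\le\frac r{nm}.$$

Fix $\varrho\in(0,1)$ and put $\tilde Z=T_\varrho Z$. Then $\tilde Z\in K$ by convexity, and $\mathbb E\langle G,\tilde Z\rangle=\varrho\omega$. Let $\vartheta=(1-\varrho^2)/(1+\varrho^2)$. By (F4) and interpolation between $L^1$ and $L^2$,
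$$\mathbb E\|\tilde Z\|_F^2\le nm\left(\frac{\sqrt s}{nm}\right)^{2\vartheta}\left(\frac r{nm}\right)^{1-\vartheta}=r^{1-\vartheta}\left(\frac s{nm}\right)^\vartheta\to0.$$

Fix $\eta>0$ and let $K'=\{Z\in K:\|Z\|_F\le\eta\}$. Since $\mathbb Eh_K^2\le\omega^2+r$, the Cauchy–Schwarz inequality gives
$$\omega(K')\ge\varrho\omega-\sqrt{(\omega^2+r)\,\mathbb P(\|\tilde Z\|_F>\eta)}=(\varrho-o(1))\omega.$$
The function $h_{K'}$ is $\eta$-Lipschitz. Lemma 2 with $P=\omega^2$ therefore gives $h_K(A^Tv)\ge(\varrho-c\eta-o(1))\omega$ for all unit $v$, w.h.p. Finally, let $\varrho\uparrow1$ and $\eta\downarrow0$. ■

### D. The Threshold Theorem

*Theorem 2:* Let Assumption 1 hold, let $y=Ax$, and fix $\varepsilon\in(0,1)$.

**(a)** If $p\le(1-\varepsilon)p_*$, then w.h.p. some neighborhood of $X$ contains no stationary reconstruction for any $\lambda,\alpha,\beta>0$.

**(b)** If $(1+\varepsilon)p_*\le p\le(1-\varepsilon)mr$, then there are $\alpha,\beta>0$, depending only on $n,m,s,r,p,\varepsilon$, with the following property. W.h.p., the cost (2) has local minimizers whose reconstructions converge to $X$ as $\lambda\to0$.

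By Proposition 1, the range in (b) is nonempty for small $\varepsilon$. Measurements beyond its upper end can be discarded. Hence the least number of measurements that permits local recovery is $(1+o(1))p_*$.

*Proof of (a):* If $p\le c\min\{s,mr\}$ for a sufficiently small constant $c$, apply Theorem 1 with $P=c\min\{s,mr\}$. Otherwise Lemmas 3 and 4 apply, as does Lemma 5 with $t=p_*$. Fix $A$ satisfying their conclusions and $\|y\|\le(1+o(1))\sqrt p$.

Suppose that a sequence of stationary reconstructions, with arbitrary parameters, converges to $x$. Put $b_l=\|AC_lA^T\|$. By Lemma 1,
$$(y-Az)^TAz=\sum_l\lambda_l\mathrm{Tr}[M_lAC_lA^T]\ge\sum_l\frac{\lambda_lb_l}{\lambda_l+b_l}.$$
The left side tends to zero, and $b_l$ is bounded away from zero by (14). Hence $\lambda_1,\lambda_2\to0$.

Divide (8) by $\alpha+\beta$ and pass to a subsequence using Lemma 3. Since $A^T$ is injective, the limit is a relation
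$$A^Tu=a\xi_1+(1-a)\xi_2,\qquad a\in[0,1],\qquad \xi_l\in\mathcal B_l(M_l),\qquad \xi_l^Tx=p,$$
where $M_l$ is as in Lemma 4. In particular $u^Ty=p$, so $u\ne0$.

Since $s-p\ge\varepsilon s$, estimates (16) and (17) give
$$\|\xi_1\|_\infty\le\frac{(1+o(1))p}{\sqrt{s-p}},\qquad \|\Xi_2\|\le\frac{(1+o(1))p}{\sqrt{r-p/m}}.$$
Combining these bounds with $K_{p_*}\subset K_p$ and Lemma 5 yields
$$(1-o(1))\sqrt{p_*}\,\|u\|\le h_{K_p}(A^Tu)\le(1+o(1))\,u^Ty\le(1+o(1))\sqrt p\,\|u\|.$$
This contradicts $p\le(1-\varepsilon)p_*$. ■

*Proof of (b):* For fixed $\lambda>0$, the sublevel sets of $\mathcal J$ are almost surely compact. Indeed, the log-determinants bound the covariances, and $\|z\|^2\le\|C_1\|q(z,C_1)$. The minimizers used below therefore exist.

Steps 1–4 treat $p\le s$, and Step 5 treats $p>s$. When $p\le s$, put
$$\rho_1=\sqrt{s-p_*}\asymp\sqrt s,\qquad \rho_2=\sqrt{r-p_*/m}\asymp1.$$
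Fix $\delta\in(0,1)$ so small that $\theta=(1+3\delta)(1+\delta)/(1-\delta)$ satisfies $(\theta+2\delta)^2<1+\varepsilon$.

*1) Choice of weights.* Norm duality gives
$$h_{K_{p_*}}(G)=\min_E\{\rho_1\|E\|_\infty+\rho_2\|G-E\|\}.$$
W.h.p. this is at most $(1+\delta)\sqrt{p_*}$, and $\|G\|\le3\sqrt n$. Round both terms up to positive multiples of $\delta\sqrt{p_*}$. The number of possible outcomes depends only on $\delta$.

There are thus deterministic $\alpha,\beta\ge\delta$ with $\alpha+\beta\le1+3\delta$ for which the following event $\mathcal E$ has probability at least a constant $c_\delta>0$: $\|G\|\le3\sqrt n$, and some $E$ satisfies
$$\rho_1\|E\|_\infty\le\alpha\sqrt{p_*},\qquad \rho_2\|G-E\|\le\beta\sqrt{p_*}.\tag{20}$$
These $\alpha,\beta$ are the weights in the theorem.

On $\mathcal E$, let $E$ be the solution of (20) with least Frobenius norm. Off $\mathcal E$, let $E=0$. The law of $E$ is invariant under signed permutations of rows and of columns. Deterministically,
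$$\|E\|_\infty^2=O(p_*/s)=O(1),\qquad \|E\|=O(\sqrt m).\tag{21}$$

*2) A width estimate.* Define
$$\Lambda(\Delta)=\frac{\alpha\|\Delta_{S^c}\|_1}{\rho_1}+\frac{\beta\|\Delta_\perp\|_*}{\rho_2},\qquad \mathcal D=\{\Delta:\|\Delta\|_F=1,\ \Lambda(\Delta)\le\theta\}.$$
On $\mathcal D$ we have $\|\Delta\|_1=O(\sqrt s)$ and $\|\Delta\|_*=O(1)$. With $F=G-E$,
$$\langle G,\Delta\rangle=\langle E,\Delta_{S^c}\rangle+\langle F,\Delta_\perp\rangle+\langle E_S,\Delta\rangle+\langle P_UF+FP_V-P_UFP_V,\Delta\rangle.\tag{22}$$
On $\mathcal E$, the first two terms sum to at most $\theta\sqrt{p_*}$. We show that the other two are $o(\sqrt{p_*})$ w.h.p., uniformly on $\mathcal D$.

For the third term, let $\mu=\mathbb E[E_{11}E_{12}E_{21}E_{22}]$. In the expansion of $\mathrm{Tr}[(EE^T)^2]$, terms with a repeated row or column are nonnegative, and all other terms have mean $\mu$. By (21),
$$\mu\le\frac{\mathbb E[\|E\|^2\|E\|_F^2]}{n(n-1)m(m-1)}=O\!\left(\frac{p_*}{sm}\right).$$
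The same expansion for $E_S$ has at most $2sk$ terms with a repeated row or column, and at most $s^2$ others. Hence
$$\mathbb E\|E_S\|^4=O(kp_*^2/s+sp_*/m)=o(p_*^2),$$
where we used $p_*\asymp\min\{s,m\}$ and $s=o(m^2)$. This controls the third term, since $\|\Delta\|_*=O(1)$.

For the fourth term, every entry of $P_UG$, $GP_V$, $P_UE$ and $EP_V$ is subgaussian with parameter $O(\sqrt{k/s})$. For the last two matrices, this follows from sign invariance and Hoeffding's inequality. Thus, w.h.p.,
$$|\langle P_UF+FP_V,\Delta\rangle|=O(\sqrt{k\log n})=o(\sqrt{p_*}).$$
Sign invariance also makes the entries of $E$ uncorrelated, so $\mathbb E\|P_UFP_V\|_F^2=O(1)$.

It follows that $h_{\mathcal D}(G)\le(\theta+\delta)\sqrt{p_*}$ with probability at least $c_\delta/2$. Since $h_{\mathcal D}$ is $1$-Lipschitz, concentration gives $\omega(\mathcal D)\le(\theta+\delta)\sqrt{p_*}+O(1)$. By (F3), $\ker A$ misses $\mathcal D$ w.h.p.

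Now define
$$H(\Delta)=(\alpha+\beta)\big(\langle X,\Delta\rangle-\delta\|\Delta\|_F\big)+(1-\delta)\Lambda(\Delta).$$
A unit $\Delta$ with $H(\Delta)\le0$ lies in $\mathcal D$. Therefore, w.h.p.,
$$H>0\quad\text{on }\ker A\setminus\{0\}.\tag{23}$$

*3) Growth of the penalties.* Fix $A$ satisfying (23) and the conclusions of Lemmas 3 and 4. By Lemma 3 and continuity, there is a closed ball $\mathcal U$ around $x$ with the following property. For $z\in\mathcal U$, the matrices $M_l$ in (15) satisfy (16) and (17), with the error terms doubled.

Put $\Delta=Z-X$. Since $p\ge p_*$, estimate (16) gives
$$\frac{N_1(z;M_1)-N_1(x;M_1)}p\ge\langle X,\Delta\rangle-\delta\|\Delta\|_F+\frac{1-\delta}{\rho_1}\|\Delta_{S^c}\|_1.\tag{24}$$

For $N_2$, factor $W(M_2)/p^2=RR^T$ in the basis $[U,U_\perp]$. Take $R$ block lower triangular with positive definite diagonal blocks. By (17), in spectral norm,
$$R_{11}=I/\sqrt r+o(1),\qquad R_{21}=o(1),\qquad R_{22}=I/\sqrt{r-p/m}+o(1).$$
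Complete $V$ to an orthogonal matrix $[V,V_\perp]$. For $\|O\|\le1$, the matrix
$$p\left(UR_{11}V^T+U_\perp R_{21}V^T+U_\perp R_{22}OV_\perp^T\right)$$
belongs to $\mathcal B_2(M_2)$. Its inner product with $X$ is $p\,\mathrm{Tr}[R_{11}]/\sqrt r=N_2(x;M_2)$, so it is a subgradient at $X$. Optimizing over $O$ gives
$$\frac{N_2(z;M_2)-N_2(x;M_2)}p\ge\langle X,\Delta\rangle-\delta\|\Delta\|_F+\frac{1-\delta}{\rho_2}\|\Delta_\perp\|_*.\tag{25}$$
Combining (15), (24) and (25), we obtain
$$\sum_l\alpha_l\big(\phi_l(z)-\phi_l(x)\big)\ge2pH(Z-X),\qquad z\in\mathcal U.\tag{26}$$

*4) Local minimizers.* Keep $A$ fixed, and let $(z_\lambda,C_\lambda)$ minimize $\mathcal J$ on $\mathcal U\times\mathcal C_1\times\mathcal C_2$. Compare it with $x$ and the covariances attaining $\phi_l(x)$. The log-determinants increase with $\lambda$, so (26) gives
$$\limsup_{\lambda\to0}\left(\frac{\|A(z_\lambda-x)\|^2}\lambda+2pH(Z_\lambda-X)\right)\le0.$$
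Every limit point of $Z_\lambda-X$ thus lies in $\ker A$ and has $H\le0$. By (23), $z_\lambda\to x$.

For small $\lambda$, the point $z_\lambda$ is interior to $\mathcal U$. By convexity in $z$, it is the reconstruction associated with $C_\lambda$. Suppose that $C^j\to C_\lambda$ and $\mathcal L(C^j)<\mathcal L(C_\lambda)$. The reconstructions $z^j$ are bounded. By lower semicontinuity, each of their limit points minimizes $\mathcal J(\cdot,C_\lambda)$, and so equals $z_\lambda$. Eventually $z^j\in\mathcal U$, which contradicts the choice of $(z_\lambda,C_\lambda)$. Hence $C_\lambda$ is a local minimizer of $\mathcal L$.

*5) The case $p>s$.* Here the usual SBL argument [6] suffices. Take $\alpha=2p$ and $\beta=1$, and let $(z,C_1,C_2)$ be a global minimizer of $\mathcal J$. Compare it with $(x,D_1(x),D_2(x))$, and bound the $l=2$ summand of (5) below by $p\log\lambda$. For fixed $A$, as $\lambda\to0$,
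$$\frac{\|y-Az\|^2}{2p\lambda}+q(z,C_1)+\log|\lambda_1I+AC_1A^T|\le\left(p-s-\tfrac12\right)\log\lambda+O(1).\tag{27}$$
In particular, $Az\to y$ and $q(z,C_1)=O(\log(1/\lambda))$.

Suppose that $s+1$ entries of $z$ stay bounded away from zero along a subsequence. Almost surely, any $s+1$ columns of $A$ are independent. Since $C_1\succeq D_1(z)/q(z,C_1)$, the log-determinant in (27) is then at least
$$(p-s-1)\log\lambda-O(\log\log(1/\lambda)).$$
This contradicts (27). Thus $z$ is within $o(1)$ of an $s$-sparse vector. Almost surely, $S$ indexes the only set of $s$ columns whose span contains $y$. Therefore $z\to x$. ■

### E. Comparison With the Convex Program

Lemma 5 also applies to (1). If $X$ minimizes (1) for some $\alpha\in[0,1]$, its multiplier $u\ne0$ satisfies
$$h_{K_0}(A^Tu)\le\alpha\sqrt s+(1-\alpha)\sqrt r=u^Ty.$$
Under Assumption 1, program (1) therefore fails w.h.p., for every $\alpha$, when $p\le(1-\varepsilon)\omega(K_0)^2$.

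For $n=m$ and $s/n\to\infty$, the proof of Proposition 1 gives $\omega(K_0)^2\sim4nr$. The local threshold $\frac45nr$ is one fifth of this convex lower bound. It is also asymptotically two fifths of the dimension $r(2n-r)$ of the set of rank-$r$ matrices.

## V. Conclusion

For flat matrices satisfying Assumption 1 and Gaussian measurements, the cost of [1] permits local recovery from $(1+o(1))p_*$ measurements and from no fewer. The threshold can lie below both $s$ and $mr$, so the cost does benefit from the joint structure. Its order, however, remains $\min\{s,mr\}$. For flat square matrices far below that order, no stationary point improves asymptotically on the zero estimate.

Two questions are left open: the sharp threshold for matrices that are not flat, and whether an efficient algorithm can reach the local minimizers of Theorem 2.
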